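# Byzantine-Resilient Distributed Hypothesis Testing With Time-Varying Network Topology: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Wu, Carr, Bharadwaj, Xu and Topcu that mobile agents learn the true hypothesis almost surely, despite Byzantine teammates, if they hear from enough informed agents infinitely often. The theorem is false as stated, even when every agent is honest: between meetings, normalization erases what an agent has been told. We therefore prove corrected statements, all by one short argument. If an agent carries over its belief before normalization rather than after, the claimed conclusion holds under exactly the original conditions. The unchanged algorithm converges when the gaps between meetings are small compared with the number of informative observations. For positive, position-independent likelihoods, this condition is necessary and sufficient for convergence from all positive priors. The argument also covers the asynchronous and average rules, and it uses neither the law of large numbers nor martingale convergence.

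## I. Introduction

This paper concerns teams of mobile agents that must identify an unknown hypothesis while some of their members lie. As a running example, take a patrol vehicle whose sensor cannot separate two hypotheses. From time to time it returns to a base, where better-equipped vehicles tell it what they believe. It has to filter out the reports of compromised vehicles, and it has to retain what it has learned until the next visit.

Wu et al. [1] give each agent a *local belief* (LB), computed from its own observations, and an *actual belief* (AB), which also uses the reports of others. Their main result, [1, Theorem 1], asserts that the ABs of the good agents converge to the true hypothesis, with no restriction on the time between meetings [1, Remark 3]. Their Theorems 2–4 assert the same for asynchronous and averaging variants.

These statements cannot be proved at full strength, because all four are false. The filtering works, but the retention does not. While the patrol vehicle is alone, a small AB on the false hypothesis can nearly double at every step. Section VI turns this into a counterexample. The rest of the paper gives a short proof of what is true.

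**Related work.** Local and actual beliefs, and the minimum rule that combines them, are due to Mitra, Richards and Sundaram [2], [3]. So is the plan of proof that both [1] and this paper follow: bound the belief on the true hypothesis from below, and then pass on small beliefs on the false ones. Their Byzantine results concern fixed graphs, as does the earlier work of Su and Vaidya [4]. The recent framework of [5] treats smooth aggregation rules on a fixed graph and does not cover the present algorithm.

The works closest to our correction are [6] and [7], which handle sparse communication without adversaries. In [6] the AB is frozen between communication rounds. In [7] each agent stores the lowest belief that it has seen. Our amendment adapts that idea of a memory which normalization cannot inflate. Discarding extreme reports is a standard device from approximate agreement [8]. Taking square roots of likelihood ratios is classical [9], and Hellinger methods were applied to distributed learning in [10].

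This paper makes three contributions. First, it proves the conclusion of [1, Theorem 1] under the original conditions after changing one symbol in the algorithm, and for the unchanged algorithm under a gap condition. Second, it shortens the analysis. The proofs in [1] and [2] use the strong law, the limits of the LBs, and a succession of waiting times and nested tolerances. Here one geometric series and one induction give bounds that hold from time zero, so old reports need no separate treatment and one proof serves all four variants. Third, it shows that a correction is unavoidable and that the gap condition is sharp.

## II. Preliminaries and Modeling Framework

We use the model of [1], and we follow the statements and numbering of its arXiv version. Finitely many agents move on a finite set $Q$ of states. At time $t$, agent $i$ is at $q_{i,t}$. It hears from its *neighbors*, the agents whose communication range contains $q_{i,t}$. These include $i$ itself.

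### A. Hypotheses and Observations

The hypothesis set $\Theta$ has $m$ elements, $2\le m<\infty$, and the true hypothesis is $\theta^*$. Agent $i$ makes a discrete observation $s_{i,t}$ with distribution $l_i(\cdot\mid\theta^*,q_{i,t})$. Its observations are independent over time. Likelihoods may vanish, and no independence between agents is needed.

### B. Good and Bad Agents

The good agents form a set $G$. They follow prescribed paths and run the algorithm. The other agents may move as they like and report arbitrary values. A good agent has at most $f$ bad neighbors at any time.

### C. Source States and Source Agents

Let $O_i(\theta,\theta')$ be the set of states $q$ with $l_i(\cdot\mid\theta,q)\ne l_i(\cdot\mid\theta',q)$. Equivalently, the two distributions have positive Kullback–Leibler divergence. The *source set* $S(\theta,\theta')$ consists of the agents $i$ whose prescribed paths visit $O_i(\theta,\theta')$ infinitely often.

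For $i\in G$, count the informative observations by
$$n_{i,t}(\theta):=\bigl|\{1\le k\le t:\ q_{i,k}\in O_i(\theta,\theta^*)\}\bigr|.$$
Thus $i\in S(\theta,\theta^*)$ exactly when $n_{i,t}(\theta)\to\infty$. When $G\cap S(\theta,\theta^*)$ is nonempty, put
$$\underline n_t(\theta):=\min_{j\in G\cap S(\theta,\theta^*)}n_{j,t}(\theta),\qquad \overline n_t(\theta):=\max_{j\in G}n_{j,t}(\theta).$$
Both tend to infinity, and both increase by at most one per step.

## III. Synchronous Distributed Hypothesis Testing

The synchronous algorithm (SDHT) maintains two probability vectors on $\Theta$, the LB $b^l_{i,t}$ and the AB $b^a_{i,t}$. At step $t\ge1$, a good agent $i$ computes
$$b^l_{i,t}(\theta)\ \propto\ l_i(s_{i,t}\mid\theta,q_{i,t})\,b^l_{i,t-1}(\theta), \tag{1}$$
and then
$$\tilde b_{i,t}(\theta)=\min\{v_{i,t}(\theta),\,b^l_{i,t}(\theta)\},\qquad b^a_{i,t}(\theta)=\frac{\tilde b_{i,t}(\theta)}{Z_{i,t}},\qquad Z_{i,t}=\sum_{\theta'}\tilde b_{i,t}(\theta'). \tag{2}$$

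To define $v_{i,t}(\theta)$, the agent forms a *pool* of reports on $\theta$, one from each neighbor. A good neighbor $j$ reports $b^a_{j,t-1}(\theta)$. We say that a report received at step $t$ is *dated* $t-1$.

**Case one.** For every $\theta'\ne\theta$, the pool contains reports from at least $2f+1$ members of $S(\theta,\theta')$. The agent discards the $f$ smallest reports, and $v_{i,t}(\theta)$ is the smallest that remains.

**Case two.** Otherwise the agent relies on its own past. We consider two rules:
$$v_{i,t}(\theta)=b^a_{i,t-1}(\theta)\qquad\text{(the original rule of [1])}, \tag{3}$$
$$v_{i,t}(\theta)=\tilde b_{i,t-1}(\theta)\qquad\text{(the amended rule)}. \tag{4}$$
Here $\tilde b_{i,0}:=b^a_{i,0}$. The amendment needs no additional communication.

The two conditions of [1, Theorem 1] are the following.

1. All initial LBs and ABs are positive on every hypothesis.
2. For each $i\in G$ and each $\theta$, either $i$ enters case one for $\theta$ infinitely often, or $i\in S(\theta,\theta')$ for all $\theta'\neq\theta$.

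Condition 1 is assumed from now on. The first lemma contains all the probability that we need.

**Lemma 1.** *There are a constant $\rho\in(0,1)$ and an almost surely finite random variable $C\ge1$ such that, for all $i\in G$, $\theta\in\Theta$ and $t\ge0$,*
$$R_{i,t}(\theta):=\frac{b^l_{i,t}(\theta)}{b^l_{i,t}(\theta^*)}\le C\rho^{\,n_{i,t}(\theta)}. \tag{5}$$

*Proof.* Almost surely every observation has positive likelihood under $\theta^*$, so the ratio is well defined. By (1), an observation $s$ at state $q$ multiplies it by $\Lambda=l_i(s\mid\theta,q)/l_i(s\mid\theta^*,q)$. If $q\notin O_i(\theta,\theta^*)$, then $\Lambda=1$. Otherwise the two distributions differ, and the Cauchy–Schwarz inequality is strict:
$$\mathbb E\sqrt\Lambda=\sum_s\sqrt{l_i(s\mid\theta,q)\,l_i(s\mid\theta^*,q)}<1.$$
Let $\rho\in(0,1)$ be an upper bound for these finitely many sums.

Fix $i$ and $\theta$. For each value $n$ taken by $n_{i,t}(\theta)$, let $X_n$ be the ratio after $n$ informative observations. Independence gives $\mathbb E\sqrt{X_n}\le\sqrt{X_0}\,\rho^n$, so
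$$\mathbb E\sum_n\sqrt{X_n/\rho^n}\le\sqrt{X_0}\sum_{n\ge0}\rho^{n/2}<\infty.$$
Hence $\sup_n X_n/\rho^n$ is almost surely finite. Let $C$ be the largest of these suprema over $i$ and $\theta$. Taking $\theta=\theta^*$ shows that $C\ge1$. ∎

Fix a sample path on which (5) holds, and any behavior of the bad agents. The rest of the argument is deterministic. Since $1/b^l_{i,t}(\theta^*)=\sum_\theta R_{i,t}(\theta)\le mC$, the number
$$\delta:=\min\Bigl\{\frac1{mC},\ \min_{j\in G}b^a_{j,0}(\theta^*)\Bigr\}>0$$
is a lower bound for every good agent's LB on $\theta^*$ at all times.

The bad agents enter the proof only through the next lemma.

**Lemma 2.** *In case one, the value $v_{i,t}(\theta)$ is*

- *(P1) at least the report of some good agent, and*
- *(P2) for each $\theta'\neq\theta$, at most the report of some good agent in $S(\theta,\theta')$.*

*Proof.* One of the $f+1$ smallest reports comes from a good agent, which gives (P1). At least $f+1$ good members of $S(\theta,\theta')$ report, and only $f$ reports are discarded, which gives (P2). ∎

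**Lemma 3.** *Under either rule, for all $i\in G$, $\theta\in\Theta$ and $t\ge0$,*
$$\tilde b_{i,t}(\theta^*)\ge\delta\qquad\text{and}\qquad \tilde b_{i,t}(\theta)\le b^a_{i,t}(\theta)\le\tilde b_{i,t}(\theta)/\delta. \tag{6}$$

*Proof.* This holds at $t=0$. Suppose that it holds at all times before $t$. By (P1), (3) or (4), $v_{i,t}(\theta^*)$ is at least an earlier value of $b^a(\theta^*)$ or $\tilde b(\theta^*)$ at a good agent, and so is at least $\delta$. Hence $\tilde b_{i,t}(\theta^*)\ge\delta$. It follows that $\delta\le Z_{i,t}\le\sum_\theta b^l_{i,t}(\theta)=1$, which gives the other two inequalities. ∎

**Remark 1.** Since normalization never lowers a value, the same induction gives, for every $i\in G$ and every $\theta$,
$$b^a_{i,t}(\theta)\ge\min_{j\in G,\ 0\le k\le t}\ \min\{b^a_{j,0}(\theta),\,b^l_{j,k}(\theta)\}. \tag{7}$$
This is used only for the negative results of Section VI.

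Let $\tau_{i,t}(\theta)$ be the last step up to $t$ at which $i$ entered case one for $\theta$. Let $\sigma_{i,t}(\theta)$ be the earliest date in the pool used at that step. In SDHT, $\sigma_{i,t}(\theta)=\tau_{i,t}(\theta)-1$.

**Theorem 1.** *Under Conditions 1 and 2, the following hold almost surely for every $i\in G$.*

*(a) With the amended rule, $b^a_{i,t}(\theta^*)\to1$.*

*(b) With the original rule, $b^a_{i,t}(\theta^*)\to1$ provided that, for every $\theta\ne\theta^*$ with $i\notin S(\theta,\theta^*)$,*
$$t-\sigma_{i,t}(\theta)=o\bigl(\underline n_t(\theta)\bigr). \tag{8}$$

*(c) With the original rule and no further condition, the running minimum $\min_{k\le t}b^a_{i,k}(\theta)$ tends to zero if and only if $\theta\ne\theta^*$.*

*Proof.* By (6), $b^a_{i,t}(\theta^*)\ge\delta$ at all times. Since the AB sums to one, it suffices in each part to treat a fixed $\theta\ne\theta^*$. By (6), (2) and (5),
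$$b^a_{j,k}(\theta)\le (C/\delta)\,\rho^{\,n_{j,k}(\theta)}\qquad(j\in G,\ k\ge0), \tag{9}$$
where the case $k=0$ is trivial. This settles all three parts when $i\in S(\theta,\theta^*)$.

Let $i\notin S(\theta,\theta^*)$, and write $\tau=\tau_{i,t}(\theta)$ and $\sigma=\sigma_{i,t}(\theta)$. By Condition 2, these are defined for large $t$, and $\sigma\to\infty$. Apply (P2) with $\theta'=\theta^*$, and then (9):
$$\tilde b_{i,\tau}(\theta)\le (C/\delta)\,\rho^{\,\underline n_\sigma(\theta)}\longrightarrow0. \tag{10}$$
Since $b^a_{i,\tau}(\theta)\le\tilde b_{i,\tau}(\theta)/\delta$, this proves (c).

Every step in $(\tau,t]$ is in case two for $\theta$. Under the amended rule such a step cannot increase $\tilde b_i(\theta)$. Thus $b^a_{i,t}(\theta)\le\tilde b_{i,\tau}(\theta)/\delta\to0$, which proves (a).

Under the original rule such a step multiplies $b^a_i(\theta)$ by at most $1/\delta$. Using $\sigma<\tau$ and $\underline n_\sigma(\theta)\ge\underline n_t(\theta)-(t-\sigma)$, we get
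$$b^a_{i,t}(\theta)\le\delta^{-(t-\tau+1)}\,\tilde b_{i,\tau}(\theta)\le (C/\delta)\,(\delta\rho)^{-(t-\sigma)}\rho^{\,\underline n_t(\theta)}.$$
By (8) this tends to zero, which proves (b). ∎

**Remark 2.** Condition (8) holds whenever the gaps between case-one steps are bounded, however rarely the source agents make informative observations. In particular, it follows from Condition 2 when all agents move periodically. Part (c) offers a second repair that leaves the algorithm and its messages untouched. An agent can output its normalized vector of running minima, which converges to the point mass at $\theta^*$.

## IV. Asynchronous Updates

The asynchronous algorithm (ADHT) of [1] changes only the pool. For each $\theta$, agent $i$ keeps the latest report of every agent heard since its previous case-one step for $\theta$. It enters case one when this pool meets the threshold, and then it empties the pool.

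**Theorem 2.** *Theorem 1 holds for ADHT, provided that each pool contains reports from at most $f$ bad agents.*

*Proof.* Lemma 2 applies to any such pool, and the induction in Lemma 3 allows reports of any earlier date. The pool used at step $\tau$ was collected after the preceding case-one step $\tau'$, so $\tau'\le\sigma<\tau$. Hence $\sigma\to\infty$ when case one occurs infinitely often. The proof of Theorem 1 uses nothing else about the pool. ∎

**Remark 3.** The proviso holds if there are at most $f$ bad agents in total, a bound that the proof of [1, Theorem 2] also invokes. A bound on the bad neighbors at each instant is not enough. Take $f\ge1$ and two hypotheses, and let $2f+1$ bad members of the source set visit an uninformed agent in rotation, one at a time. If each reports belief zero on $\theta^*$ and one on the alternative, then every case-one step sets that agent's AB on $\theta^*$ to zero.

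## V. The Average Rule

The average rule of [1] raises the case-one threshold from $2f+1$ to $2f+2$. List the pool in increasing order, breaking ties arbitrarily. Let $\mathcal L$ be the first $f$ reports. Let $\mathcal H$ be the shortest final segment that contains at least $f+1$ members of $S(\theta,\theta')$ for every $\theta'\ne\theta$. Then $v_{i,t}(\theta)$ is the mean of the remaining reports, which form the set $\mathcal M$.

**Theorem 3.** *Theorems 1 and 2 hold for the average rule.*

*Proof.* Only (P1) and (P2) need checking. By the minimality of $\mathcal H$, some $S(\theta,\theta')$ has exactly $f+1$ members in it. So at least $f+1$ reports precede $\mathcal H$, and $\mathcal M$ is nonempty. The mean of $\mathcal M$ is at least each of the first $f+1$ reports, one of which is good. It is at most each report in $\mathcal H$, which contains a good member of every $S(\theta,\theta')$. ∎

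## VI. Case Study

We return to the patrol vehicle and analyze its beliefs under the original rule.

### A. Setting

Fix any $f\ge0$. There are two hypotheses, $\theta^*$ and $\theta$, and two states, a base and a field. Agents hear each other exactly when they are at the same state. All agents are good, and all initial beliefs are uniform.

Agents $1,\dots,2f+2$ stay at the base. At each step, each of them observes a bit that equals $1$ with probability $2/3$ under $\theta^*$ and $1/3$ under $\theta$. Agent $0$ observes a fair bit under both hypotheses. It is at the base at the times $1,3,9,27,\dots$ and in the field at all other times.

### B. Failure of the Original Rule

**Theorem 4.** *This setting satisfies Conditions 1 and 2 for SDHT and ADHT, with either the minimum or the average rule. Under the original rule (3), in all four variants and for every observation sequence,*
$$\lim_{k\to\infty}b^a_{0,\,3^k-1}(\theta^*)=\tfrac12.$$
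*Hence Theorems 1–4 of [1] are false as stated.*

*Proof.* The source set is $\{1,\dots,2f+2\}$. For both hypotheses, these agents are in case one at every step, and agent $0$ is in case one exactly at the steps $3^k$. So both conditions hold.

Fix either hypothesis. Let $x_t$ be the AB of agent $0$ on it, and put $y_t=\max\{1/x_t-2,\,0\}$. An observation changes an agent's local odds by a factor of at most $2$, so all LBs up to time $t$ are at least $1/(1+2^t)$. By (7), $y_t\le2^t$.

The LB of agent $0$ is always uniform. A step in the field therefore gives
$$x_t=\frac{\min\{x_{t-1},\frac12\}}{\min\{x_{t-1},\frac12\}+\min\{1-x_{t-1},\frac12\}}.$$
If $x_{t-1}\ge\frac12$, then $x_t\ge\frac12$. If $x_{t-1}<\frac12$, then $1/x_t=1+1/(2x_{t-1})$. In both cases $y_t=y_{t-1}/2$.

There are $2\cdot3^k-1$ field steps between the visits at $3^k$ and $3^{k+1}$. Hence
$$y_{3^{k+1}-1}\le 2^{3^k}\,2^{-(2\cdot3^k-1)}=2^{1-3^k}\longrightarrow0.$$
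Along these times, the AB on each hypothesis has lower limit at least $\frac12$. The two ABs sum to one, so both tend to $\frac12$. ∎

**Remark 4.** The error in [1] is near the end of the appendix proof of its Theorem 1. A bound $b^a_{i,t}(\theta)<\epsilon$, obtained at one case-one step, is claimed to persist until the next. The case-two formula bounds only the unnormalized value. In the example, $Z_{0,t}$ is close to $\frac12$ whenever the agent has nearly learned the truth.

### C. Sharpness of the Gap Condition

The next theorem, proved in the appendix, shows that the example reflects a general obstruction.

**Theorem 5.** *Consider any of the four variants with the original rule, with at most $f$ bad agents in each pool. Fix the paths of all agents. Suppose that Condition 2 holds and that all likelihoods of good agents are at least some $\kappa>0$. Let $i\in G$. If, for every choice of positive initial beliefs, $b^a_{i,t}(\theta^*)\to1$ with positive probability, then*
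$$t-\tau_{i,t}(\theta)=o\bigl(\overline n_t(\theta)\bigr)$$
*for every $\theta\ne\theta^*$ with $i\notin S(\theta,\theta^*)$.*

**Corollary 1.** *In the setting of Theorem 5, suppose that $\liminf_t\underline n_t(\theta)/t>0$ for each $\theta\ne\theta^*$, as happens when the likelihoods do not depend on position. Then the following are equivalent for a good agent $i$.*

1. *For all positive initial beliefs, $b^a_{i,t}(\theta^*)\to1$ almost surely.*
2. *For every $\theta\neq\theta^*$ with $i\notin S(\theta,\theta^*)$, the successive case-one steps $t_1<t_2<\cdots$ of $i$ for $\theta$ satisfy $t_{k+1}/t_k\to1$.*

*Proof.* The first statement implies the second by Theorem 5 at $t=t_{k+1}-1$, since $\overline n_t(\theta)\le t$. Conversely, for $t_k\le t<t_{k+1}$ the second statement gives $t-\sigma_{i,t}(\theta)\le t_{k+1}-t_{k-1}=o(t)$. So (8) holds, and Theorems 1–3 apply. ∎

## VII. Conclusion

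The main theorem of [1] fails because its algorithm forgets between meetings. Replacing $b^a$ by $\tilde b$ in case two restores that theorem under its original conditions. The unchanged algorithm converges under the gap condition (8). Both facts follow from a geometric bound on the local odds and a uniform lower bound on the normalizing constant, and both extend to the asynchronous and average rules when each pool contains at most $f$ bad agents. The gap condition is exact in the setting of Corollary 1. We have not determined the exact condition when the source agents gather information at very different rates.

## Appendix

### Proof of Theorem 5

Fix $\theta\ne\theta^*$ with $i\notin S(\theta,\theta^*)$, and fix $K>1$. Every likelihood ratio is at least $\kappa$, so
$$R_{j,t}(\theta)\ge\kappa^{\,n_{j,t}(\theta)}R_{j,0}(\theta)\qquad(j\in G). \tag{11}$$
The count $n_{i,t}(\theta)$ is deterministic and bounded. We can therefore choose the initial LB of agent $i$ so that $R_{i,t}(\theta)\ge2K$ for all $t$.

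For this choice, take a sample path on which (5) holds and $b^a_{i,t}(\theta^*)\to1$. At all times, $b^l_{i,t}(\theta^*)\le1/(2K)$ and $b^l_{i,t}(\theta)\ge b^l_{i,t}(\theta^*)\ge\delta$. For large $t$ it follows that
$$Z_{i,t}=\frac{\tilde b_{i,t}(\theta^*)}{b^a_{i,t}(\theta^*)}\le\frac1K\qquad\text{and}\qquad b^a_{i,t-1}(\theta)\le b^l_{i,t}(\theta).$$
So every sufficiently late case-two step for $\theta$ multiplies $b^a_i(\theta)$ by at least $K$.

Write $\tau=\tau_{i,t}(\theta)$, which tends to infinity by Condition 2. Since $b^l_{j,k}(\theta)\ge\delta R_{j,k}(\theta)$, the bounds (7) and (11) give $b^a_{i,\tau}(\theta)\ge c\,\kappa^{\overline n_t(\theta)}$ for some $c>0$ that does not depend on $t$. Thus, for large $t$,
$$1\ge b^a_{i,t}(\theta)\ge c\,K^{t-\tau}\kappa^{\overline n_t(\theta)}.$$
Case one requires a good member of $S(\theta,\theta^*)$, so $\overline n_t(\theta)\to\infty$. Taking logarithms yields
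$$\limsup_{t\to\infty}\frac{t-\tau_{i,t}(\theta)}{\overline n_t(\theta)}\le\frac{\log(1/\kappa)}{\log K}.$$
The left side does not depend on the initial beliefs or the observations. Letting $K\to\infty$ completes the proof. ∎
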